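\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\dd}{\,d}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the Kaneko--Nakano bounds for
Schr\"odinger--F\"ollmer sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kaneko and Nakano on
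Schr\"odinger--F\"ollmer sampling of densities that vanish to order $\beta$ at
the boundary of a smooth domain. The hypotheses, rates and constants are
unchanged. The main observation is that, after a change of parameter, the
derivative of the regularized Fisher information follows one power law for all
$\beta>\frac12$. This law comes from one application of dominated convergence,
and integrating it gives the bounded, logarithmic and polynomial regimes
together. For the discretization error, we adapt an argument of Reeves and
Pfister and write a relative entropy as the error of a Riemann sum of a
monotone function. No stochastic calculus is used.
\end{abstract}

\noindent\textbf{Keywords.} Schr\"odinger--F\"ollmer sampler; total variation
distance; relative Fisher information; de Bruijn identity; boundary asymptotics.

\medskip
\noindent\textbf{MSC 2020.} 65C05; 65C30.

\section{Introduction and main results}\label{sec:intro}

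The Schr\"odinger--F\"ollmer sampler \cite{Huang} is the Euler scheme for
F\"ollmer's diffusion \cite{Follmer}, which carries the origin to a given law
in a given time $T>0$. Let $G_s$ denote the density of $N(0,sI_d)$, and put
$\gamma_T(dx)=G_T(x)\dd x$. By a density ratio we mean a Borel function
$f\ge0$ for which $\mu_f=f\gamma_T$ is a probability measure on $\R^d$. Its
drift is given by
\[
h(t,\cdot)=f*G_{T-t},\qquad b=\nabla\log h,\qquad 0\le t<T,
\]
and its $n$-step sampler is the chain
\begin{equation}\label{eq:euler}
Y_0=0,\qquad Y_{i+1}=Y_i+\tau\,b(t_i,Y_i)+\sqrt\tau\,Z_{i+1},
\qquad \tau=T/n,\quad t_i=i\tau,
\end{equation}
with independent $Z_i\sim N(0,I_d)$. Errors are measured by
$\delta(\nu_1,\nu_2)=\sup_A|\nu_1(A)-\nu_2(A)|$. For weakly differentiable $f$,
the relative Fisher information is
\[
\Ecal_T(f)=\int_{\R^d}\frac{|\nabla f|^2}{f}\dd\gamma_T,
\qquad\text{with }0/0=0 .
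\]

Fix a target $\mu(dx)=\rho(x)\dd x$ and let $\phi=\rho/G_T$. When $\phi$ is
sufficiently regular and bounded away from zero, the total variation error is
$O(n^{-1}\log n)$ \cite{WangZhang}. When $\phi$ has zeros, a common remedy
\cite{Huang,EndoNakano,Sun} is to run \eqref{eq:euler} with
\[
\phi_\varepsilon=(1-\varepsilon)\phi+\varepsilon,\qquad 0<\varepsilon\le1 .
\]
We write $Y_n^\varepsilon$ for the output, and set
$\Ecal_\varepsilon=\Ecal_T(\phi_\varepsilon)$ and $\Ecal_0=\Ecal_T(\phi)$.
Kaneko and Nakano \cite{KN} found how $\Ecal_\varepsilon$ grows, and hence how
to choose $\varepsilon$ in terms of $n$, when $\rho$ vanishes like a power of
the distance to the boundary of its support. The three theorems below are
theirs. Our contribution is a simpler proof.

The first one bounds the error due to time discretization.

\begin{theorem}[Base estimate]\label{thm:base}
If a density ratio $f\in W^{1,1}_{\mathrm{loc}}(\R^d)$ satisfies
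$0<\inf f\le\sup f<\infty$ and $\Ecal_T(f)<\infty$, then
\begin{equation}\label{eq:base}
\delta\bigl(\Law(Y_n),\mu_f\bigr)
\le\frac12\sqrt{\frac Tn\bigl(\Ecal_T(f)-|b(0,0)|^2\bigr)},\qquad n\ge1 .
\end{equation}
\end{theorem}

Related entropy bounds for score-based diffusion models appear in
\cite{CDG,Koike}. The second theorem adds the bias due to the mixture.

\begin{theorem}\label{thm:reg}
For bounded $\phi\in W^{1,1}_{\mathrm{loc}}(\R^d)$, $\varepsilon\in(0,1]$ and
$n\ge1$,
\begin{equation}\label{eq:reg}
\delta\bigl(\Law(Y_n^\varepsilon),\mu\bigr)
\le\frac12\sqrt{\frac Tn\,\Ecal_\varepsilon}+\varepsilon .
\end{equation}
\end{theorem}

Bounded ratios are all that the main theorem needs. The versions for unbounded
ratios stated in \cite{KN} follow by truncation; see Remark~\ref{rem:trunc}.
The main theorem concerns the following targets.

\begin{assumption}\label{ass:boundary}
The set $D=\{\rho>0\}$ is bounded and open, and $\partial D$ is of class $C^2$,
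with inner unit normal $\nu$ and surface measure $\sigma$. The density $\rho$
belongs to $C(\R^d)$ and is locally Lipschitz in $D$. For some $\beta>0$ and
some continuous $c:\partial D\to(0,\infty)$,
\[
\rho\bigl(y+r\nu(y)\bigr)=c(y)r^\beta(1+o(1)),\qquad
\nabla\rho\bigl(y+r\nu(y)\bigr)=\beta c(y)r^{\beta-1}\bigl(\nu(y)+o(1)\bigr)
\]
as $r\downarrow0$, with errors uniform in $y\in\partial D$.
\end{assumption}

There are four regimes, according to the value of $\beta$.

\begin{theorem}[{\cite[Theorem 1.4]{KN}}]\label{thm:main}
Let $\rho$ satisfy Assumption~\ref{ass:boundary}, and abbreviate
$\delta_n=\delta(\Law(Y_n^{\varepsilon_n}),\mu)$.
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\item For $\beta>1$, we have $\Ecal_\varepsilon\le\Ecal_0<\infty$, and the choice
$\varepsilon_n=n^{-1/2}$ gives
\[
\delta_n\le\frac12\sqrt{\frac Tn\,\Ecal_0}+\frac1{\sqrt n}.
\]
\item For $\beta=1$, we have
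\[
\lim_{\varepsilon\downarrow0}\frac{\Ecal_\varepsilon}{\log(1/\varepsilon)}
=\int_{\partial D}c\dd\sigma,
\]
and $\varepsilon_n=n^{-1/2}$ gives $\delta_n=O(\sqrt{\log n/n})$.
\item For $\frac12<\beta<1$, we have
\[
\lim_{\varepsilon\downarrow0}\varepsilon^{(1-\beta)/\beta}\Ecal_\varepsilon
=\frac{\pi\beta}{|\sin(\pi/\beta)|}
\int_{\partial D}G_T^{1-1/\beta}c^{1/\beta}\dd\sigma\in(0,\infty),
\]
and $\varepsilon_n\asymp n^{-\beta/(1+\beta)}$ gives
$\delta_n=O(n^{-\beta/(1+\beta)})$.
\item For $\beta\le\frac12$, we have $\Ecal_\varepsilon=\infty$ whenever
$0<\varepsilon<1$.
\end{enumerate}
\end{theorem}

Our proof differs from that of \cite{KN} in two places. The first is the
boundary analysis. There, $\Ecal_\varepsilon$ is estimated along each normal
ray, one regime at a time, and the estimates are then shown to be uniform over
the rays. Rescaling the ray gives the limit only for $\beta<1$, because the
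limiting profile $u^{2\beta-2}/(1+u^\beta)$ is otherwise not integrable at
infinity. We differentiate in the regularization parameter before rescaling.
This squares the denominator, and the profile then decays like $u^{-2}$ for
every $\beta$. One limit therefore covers all $\beta>\frac12$, and (i)--(iii)
are the three possible behaviors of $\int_\varepsilon^1s^{-1/\beta}\dd s$.

The second is the base estimate. In \cite{KN} it rests on a construction of the
diffusion up to time $T$, It\^o's formula, two applications of Girsanov's
theorem and a localization. We compare two explicit densities on $\R^{nd}$ and
never construct the diffusion. The idea of reading their relative entropy as a
Riemann sum error is taken from Reeves and Pfister \cite{RP}, who used it for
a stochastic localization sampler, with the minimum mean square error in place
of the Fisher information.

Sections~\ref{sec:base}, \ref{sec:reg} and~\ref{sec:boundary} prove the three
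theorems in turn. No result from \cite{KN} or \cite{RP} is assumed.

\section{Proof of the base estimate}\label{sec:base}

Let $f$ be as in Theorem~\ref{thm:base}, and set $h(T,\cdot)=f$. Let $W$ be a
standard Brownian motion in $\R^d$ with natural filtration $(\F_t)$. The
function $h$ takes values in $[\inf f,\sup f]$, and $h(0,0)=1$. For $t<T$ it is
smooth and solves $\partial_th+\frac12\Delta h=0$. Since $f$ is bounded, each
derivative of $h$ is bounded on $[0,T']\times\R^d$ for $T'<T$.

For $0\le t<s\le T$ we have $h(t,\cdot)=h(s,\cdot)*G_{s-t}$. Placing the
gradient on either factor gives
\begin{equation}\label{eq:grad}
\nabla h(t,x)=\E\bigl[\nabla h(s,x+W_{s-t})\bigr]
=\frac{1}{s-t}\,\E\bigl[h(s,x+W_{s-t})\,W_{s-t}\bigr].
\end{equation}
To justify the integration by parts when $s=T$, note that both $\nabla f$ and
$G_{T-t}(\cdot-x)/G_T$ lie in $L^2(\gamma_T)$. Hence
$fG_{T-t}(\cdot-x)\in W^{1,1}(\R^d)$, and its gradient has integral zero.

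\subsection{Fisher information along the heat flow}

Define
\[
\Ical(t)=\E\,\frac{|\nabla h(t,W_t)|^2}{h(t,W_t)},\qquad 0\le t\le T,
\]
so that $\Ical(0)=|b(0,0)|^2$ and $\Ical(T)=\Ecal_T(f)$. We need the two
classical facts behind the semigroup proof of the Gaussian logarithmic Sobolev
inequality \cite[Chapter 5]{BGL}. The second is a form of de Bruijn's identity.

\begin{lemma}\label{lem:heat}
The function $\Ical$ is nondecreasing, and
$\E[f(W_T)\log f(W_T)]=\frac12\int_0^T\Ical(t)\dd t$.
\end{lemma}

\begin{proof}
By the convolution identity and the first equality in \eqref{eq:grad}, the
pair $(h,\nabla h)(t,W_t)$ is a martingale on $[0,T]$. The map
$(a,v)\mapsto|v|^2/a$ is convex on $(0,\infty)\times\R^d$, so Jensen's
inequality shows that $\Ical$ is nondecreasing.

The function $u=h\log h$ satisfies $u(0,0)=0$ and
$\partial_tu+\frac12\Delta u=|\nabla h|^2/(2h)$. Since
$\partial_tG_t=\frac12\Delta G_t$, integration by parts gives
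$\frac{d}{dt}\E\,u(t,W_t)=\frac12\Ical(t)$ for $0<t<T$. Integrate from $0$ to
$t$ and let $t\uparrow T$. The martingale $h(t,W_t)=\E[f(W_T)\mid\F_t]$
converges to $f(W_T)$ and stays in $[\inf f,\sup f]$, so the identity follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:base}}

\begin{proof}
Step 1. For $0\le i<n$, put $\xi_i=W_{t_{i+1}}-W_{t_i}$, $h_i=h(t_i,W_{t_i})$
and $b_i=b(t_i,W_{t_i})$. Each $b_i$ is bounded. Set
\[
F=f(W_T),\qquad
L=\exp\sum_{i=0}^{n-1}\Bigl(b_i\cdot\xi_i-\frac\tau2|b_i|^2\Bigr).
\]
Since $G_\tau(z-\tau v)=G_\tau(z)e^{v\cdot z-\tau|v|^2/2}$, the variable $L$ is
the density of $(Y_1,\dots,Y_n)$ divided by that of $(W_{t_1},\dots,W_{t_n})$,
evaluated at the latter vector. Thus, for Borel $A\subset\R^d$,
\[
\mu_f(A)=\E[F\mathbf 1_A(W_T)],\qquad \Law(Y_n)(A)=\E[L\mathbf 1_A(W_T)].
\]
Pinsker's inequality \cite[Lemma 2.5]{Tsybakov} states that
$2\delta(\nu_1,\nu_2)^2\le\int\log(d\nu_1/d\nu_2)\dd\nu_1$ for probability
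measures $\nu_1\ll\nu_2$. For the measures with densities $F$ and $L$, it yields
\[
2\,\delta\bigl(\Law(Y_n),\mu_f\bigr)^2\le\E[F\log F]-\E[F\log L].
\]

Step 2. We have $\E[F\mid\F_{t_i}]=h_i$. Conditioning first on $\F_{t_{i+1}}$
and then using \eqref{eq:grad}, we also have
$\E[F\xi_i\mid\F_{t_i}]=\tau\nabla h(t_i,W_{t_i})=\tau h_ib_i$. Therefore
\[
\E[F\log L]=\frac\tau2\sum_{i=0}^{n-1}\E\bigl[h_i|b_i|^2\bigr]
=\frac\tau2\sum_{i=0}^{n-1}\Ical(t_i).
\]
Step 1 and Lemma~\ref{lem:heat} now give
\begin{equation}\label{eq:riemann}
4\,\delta\bigl(\Law(Y_n),\mu_f\bigr)^2
\le\int_0^T\Ical(t)\dd t-\tau\sum_{i=0}^{n-1}\Ical(t_i).
\end{equation}
By monotonicity the integral is at most $\tau\sum_{i=1}^n\Ical(t_i)$. The right
side is therefore at most $\tau(\Ical(T)-\Ical(0))$, which is \eqref{eq:base}.
\end{proof}

\section{Regularization bounds}\label{sec:reg}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
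We may assume that $\Ecal_\varepsilon<\infty$. Since
$\varepsilon\le\phi_\varepsilon\le1+\sup\phi$, Theorem~\ref{thm:base} applies
to $\phi_\varepsilon$. Its target $(1-\varepsilon)\mu+\varepsilon\gamma_T$ lies
within distance $\varepsilon$ of $\mu$, and \eqref{eq:reg} follows.
\end{proof}

To study $\Ecal_\varepsilon$, we introduce
\[
Q(s)=\int_{\R^d}\frac{|\nabla\phi|^2}{(\phi+s)^2}\dd\gamma_T,\qquad s>0 .
\]
For $0\le\varepsilon<1$, write $\phi_\varepsilon=(1-\varepsilon)(\phi+\lambda)$
with $\lambda=\varepsilon/(1-\varepsilon)$. By Tonelli's theorem,
\begin{equation}\label{eq:primitive}
\Ecal_\varepsilon
=(1-\varepsilon)\int_{\R^d}\frac{|\nabla\phi|^2}{\phi+\lambda}\dd\gamma_T
=(1-\varepsilon)\int_\lambda^\infty Q(s)\dd s .
\end{equation}
Together with $\Ecal_1=0$, this shows that $\Ecal_\varepsilon\le\Ecal_0$ for
all $\varepsilon\in(0,1]$. It remains to find the behavior of $Q$ at zero.

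\section{Boundary asymptotics}\label{sec:boundary}

Assumption~\ref{ass:boundary} is in force throughout this section. As in
\cite{KN}, we use the standard normal coordinates near a compact $C^2$
boundary \cite[Section 14.6]{GT}. For all small $r_0>0$, the map
$(y,r)\mapsto x=y+r\nu(y)$ is a $C^1$ diffeomorphism of $\partial D\times(0,r_0)$
onto $U=\{x\in D:\dist(x,\partial D)<r_0\}$, and
\[
dx=J(y,r)\dd r\dd\sigma(y),\qquad
J(y,r)=\det\bigl(\mathrm{id}+r\,d\nu_y\bigr)=1+O(r)
\]
uniformly in $y$, where $d\nu_y$ acts on the tangent space at $y$. When $d=1$,
$\sigma$ is counting measure and $J=1$. On the null set of points of $U$ where
$\rho$ is not differentiable, we define $\nabla\rho$ to be
$\beta c(y)r^{\beta-1}\nu(y)$, so that its expansion holds everywhere.

In these coordinates, put
\[
\psi(y,r)=\phi(x),\qquad w(y,r)=|\nabla\phi(x)|^2G_T(x)J(y,r),\qquad
\kappa(y)=c(y)/G_T(y).
\]
Since $\nabla\phi=(\nabla\rho+\rho\,x/T)/G_T$ in $D$, the assumption gives
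\begin{equation}\label{eq:profiles}
\psi(y,r)\sim\kappa(y)r^\beta,\qquad
w(y,r)\sim\beta^2\kappa(y)^2G_T(y)\,r^{2\beta-2}
\qquad(r\downarrow0),
\end{equation}
uniformly in $y$. The coefficients are positive and continuous on the compact
set $\partial D$. We can therefore fix $r_0$ so small that
\begin{equation}\label{eq:twosided}
J\asymp1,\qquad \psi\asymp r^\beta,\qquad w\asymp r^{2\beta-2}
\qquad\text{on }\partial D\times(0,r_0).
\end{equation}
On the compact set $D\setminus U$, the function $\phi$ has a positive minimum
and $\nabla\phi$ is essentially bounded.

\subsection{A single scaling limit}

The following lemma contains everything we need about the boundary.

\begin{lemma}\label{lem:scaling}
The function $\phi$ is bounded and belongs to $W^{1,1}(\R^d)$. Its gradient
lies in $L^2(\gamma_T)$ if and only if $\beta>\frac12$, and in that case
\begin{equation}\label{eq:scaling}
\lim_{s\downarrow0}s^{1/\beta}Q(s)=K_\beta
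:=\beta\,\Gamma\Bigl(\frac1\beta\Bigr)\Gamma\Bigl(2-\frac1\beta\Bigr)
\int_{\partial D}G_T^{1-1/\beta}c^{1/\beta}\dd\sigma\in(0,\infty).
\end{equation}
\end{lemma}

\begin{proof}
The function $\phi$ is continuous with compact support, hence bounded. By
\eqref{eq:twosided}, $|\nabla\phi|\asymp r^{\beta-1}$ in $U$. Thus $\nabla\phi$
is always integrable on $D$, and it is square integrable there exactly when
$\beta>\frac12$. For $\eta>0$, the function $(\phi-\eta)_+$ has compact support
in $D$ and is therefore Lipschitz on $\R^d$. As $\eta\downarrow0$, it tends to
$\phi$ in $L^1(\R^d)$, and its gradient $\mathbf 1_{\{\phi>\eta\}}\nabla\phi$
tends to $\mathbf 1_D\nabla\phi$ in $L^1(\R^d)$. So $\phi\in W^{1,1}(\R^d)$, with
weak gradient $\mathbf 1_D\nabla\phi$.

Now let $\beta>\frac12$. The set $D\setminus U$ contributes $O(1)$ to $Q(s)$.
In $U$, substitute $r=s^{1/\beta}u$ to get
\[
s^{1/\beta}Q(s)=O(s^{1/\beta})+\int_{\partial D}\int_0^{r_0s^{-1/\beta}}
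\frac{s^{2/\beta-2}\,w(y,s^{1/\beta}u)}
{\bigl(1+s^{-1}\psi(y,s^{1/\beta}u)\bigr)^2}\dd u\dd\sigma(y).
\]
By \eqref{eq:twosided}, the integrand is at most $Cu^{2\beta-2}/(1+u^\beta)^2$,
with $C$ independent of $s$ and $y$. This bound is integrable at zero because
$\beta>\frac12$, and it is $O(u^{-2})$ at infinity. By \eqref{eq:profiles} and
dominated convergence on $\partial D\times(0,\infty)$, the limit in
\eqref{eq:scaling} exists and equals
\[
\int_{\partial D}\int_0^\infty
\frac{\beta^2\kappa^2G_T\,u^{2\beta-2}}{(1+\kappa u^\beta)^2}\dd u\dd\sigma
=\beta\int_{\partial D}G_T\,\kappa^{1/\beta}\dd\sigma
\int_0^\infty\frac{v^{1-1/\beta}}{(1+v)^2}\dd v ,
\]
where $v=\kappa u^\beta$. The last factor is Euler's beta integral, with value
$\Gamma(2-1/\beta)\Gamma(1/\beta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Step 1. For $0<\varepsilon<1$, the function $\phi_\varepsilon$ lies between two
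positive constants. Hence $\Ecal_\varepsilon$ is finite exactly when
$\nabla\phi\in L^2(\gamma_T)$, that is, when $\beta>\frac12$. This proves (iv).

Step 2. Let $\beta>\frac12$ and $q=(1-\beta)/\beta$. By
Lemma~\ref{lem:scaling}, $Q(s)\sim K_\beta s^{-1-q}$ as $s\downarrow0$. Also
$Q(s)\le s^{-2}\int|\nabla\phi|^2\dd\gamma_T$, so $Q$ is integrable on
$(a,\infty)$ for every $a>0$. Since $\lambda\sim\varepsilon$ as
$\varepsilon\downarrow0$, integration in \eqref{eq:primitive} gives
\[
\Ecal_0<\infty\quad(q<0),\qquad
\Ecal_\varepsilon\sim K_1\log\frac1\varepsilon\quad(q=0),\qquad
\Ecal_\varepsilon\sim\frac{K_\beta}{q}\,\varepsilon^{-q}\quad(0<q<1).
\]
These are the cases (i), (ii) and (iii), and the inequality
$\Ecal_\varepsilon\le\Ecal_0$ was proved in Section~\ref{sec:reg}. The constants
are as stated, because $K_1=\int_{\partial D}c\dd\sigma$ and, for $0<q<1$, the
reflection formula gives
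\[
\frac{\Gamma(1/\beta)\Gamma(2-1/\beta)}{q}=\Gamma(q)\Gamma(1-q)
=\frac{\pi}{\sin\pi q}=\frac{\pi}{|\sin(\pi/\beta)|}.
\]

Step 3. By Lemma~\ref{lem:scaling}, Theorem~\ref{thm:reg} applies. With
$\varepsilon_n=n^{-1/2}$, it gives the error bound in (i) because
$\Ecal_{\varepsilon_n}\le\Ecal_0$, and the one in (ii) because
$\Ecal_{\varepsilon_n}=O(\log n)$. In case (iii) it gives
$\delta_n=O(n^{-1/2}\varepsilon_n^{-q/2}+\varepsilon_n)$. Both terms have order
$n^{-\beta/(1+\beta)}$ when
$\varepsilon_n\asymp n^{-1/(q+2)}=n^{-\beta/(1+\beta)}$.
\end{proof}

\section{Concluding remarks and future directions}\label{sec:remarks}

We close with two remarks on the base estimate, neither of which was used above.

\begin{remark}\label{rem:trunc}
In \cite[Theorem 1.1]{KN}, the bounds on $f$ are replaced by the conditions
that $f>0$ and that $\mu_f$ has a finite exponential moment. To recover this
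version, let $f_k=\max\{1/k,\min\{f,k\}\}$ and $m_k=\int f_k\dd\gamma_T$. Then
$f_k\le1+f$, $m_k\to1$, $f_k/m_k\to f$ in $L^1(\gamma_T)$, and
$\Ecal_T(f_k/m_k)\le\Ecal_T(f)/m_k$.

The sampler evaluates the drift only at $(0,0)$ and at points $(t,x)$ with
$0<t<T$. At these points, $h$ and $\nabla h$ are the integrals of $f$ against
$G_{T-t}(x-y)$ and $\nabla G_{T-t}(x-y)$; the exponential moment permits
differentiation under the integral at $(0,0)$. Both kernels are bounded by
$C_{t,x}(1+|y|)G_T(y)$. By dominated convergence, the drifts of $f_k/m_k$ tend
to $b$ at all these points. The joint densities of the chains
\eqref{eq:euler} therefore converge pointwise, and in $L^1$ by Scheff\'e's
lemma. So \eqref{eq:base} passes to the limit. The argument of
Section~\ref{sec:reg} then gives \cite[Theorem 1.2]{KN} as well.
\end{remark}

\begin{remark}
Inequality \eqref{eq:riemann} and the monotonicity of $\Ical$ on $[0,T)$ use no
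derivative of $f$. Since $\tau\Ical(t_i)\ge\int_{t_{i-1}}^{t_i}\Ical(t)\dd t$
for $1\le i<n$, every density ratio with $0<\inf f\le\sup f<\infty$ satisfies
\[
4\,\delta\bigl(\Law(Y_n),\mu_f\bigr)^2\le\int_{T-T/n}^T\Ical(t)\dd t<\infty .
\]
This applies to $\phi_\varepsilon$ even when $\beta\le\frac12$. Estimating
$\Ical(t)$ near $T$ is thus a possible route to rates in regime (iv), which we
do not pursue here.
\end{remark}

\end{document}
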